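# A short proof of the inexact and perturbed KM theorems

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $N$ be a nonexpansive operator with a fixed point on a real Hilbert space, and let $\alpha_k\in[0,1]$ satisfy $\sum\alpha_k(1-\alpha_k)=+\infty$. We give a short, self-contained proof that the Krasnoselski-Mann (KM) iteration with summable errors converges weakly to a fixed point of $N$. The inexact and perturbed KM theorems of Yang and Zhao follow in full. The proof keeps the classical outline, but adds the remaining error to the distance before squaring, so that the basic inequality telescopes with no error term. Their remaining theorem, on variable operators with a common fixed point set, is shown to be false in infinite dimension. We prove it in finite dimension. We also prove it in any Hilbert space when $\sup\alpha_k<1$ and every subsequence of the operators has a pointwise convergent subsequence.

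**Key words:** fixed point, nonexpansive operator, Krasnoselski-Mann iteration, summable errors, weak convergence

## 1 Introduction and preliminaries

Many fixed point algorithms on a real Hilbert space $\mathcal H$ are instances of the KM iteration

$$x^{k+1}=(1-\alpha_k)x^k+\alpha_kNx^k,\qquad k=0,1,\dots \tag{1.1}$$

If $N$ is nonexpansive and has a fixed point, $\alpha_k\in[0,1]$ and $\sum\alpha_k(1-\alpha_k)=+\infty$, the iterates converge weakly to a fixed point [8, 13]. Yang and Zhao [15] extended this statement to the schemes

$$x^{k+1}=(1-\alpha_k)x^k+\alpha_ky^k,\qquad \|y^k-Nx^k\|\le\varepsilon_k, \tag{1.2}$$

$$x^{k+1}=(1-\alpha_k)x^k+\alpha_kN_kx^k. \tag{1.3}$$

Their *inexact* theorem [15, Theorem 2.2] treats (1.2) when $\sum\alpha_k\varepsilon_k<+\infty$. Their *perturbed* theorem [15, Theorem 2.3] treats (1.3) when the $N_k$ approximate $N$ with summable weighted errors on each ball; see also [16], and [14] for Banach spaces. We regard these two as the main result. Their *variable* theorem [15, Theorem 2.1] treats (1.3) when the $N_k$ and their cluster operators have the same fixed points.

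The proofs in [15] take a norm convergent subsequence of a bounded sequence, and so cover only finite dimension. (The authors returned to the subject in [17], which we have not consulted. We claim no priority for noticing the gap.) For the inexact and perturbed theorems, two complete Hilbert space arguments are well known.

One compares the iterates with exact orbits restarted at each index [9, 12]. It needs the exact KM theorem as an input.

The other is the simplest we know and the closest to ours. It is due to Combettes [4], [5, Lemma 5.1]; see also [1, Proposition 5.34]. It has four stages:

1. Bound the iterates, using a first distance inequality and a lemma on almost decreasing sequences.
2. Derive a second, squared inequality, control its error terms by that bound, and use the lemma again. This stage is written out in [6, Proposition 3.4] and [10, Lemma 6].
3. Apply the lemma to the residuals $\|x^k-Nx^k\|$.
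4. Invoke the demiclosedness principle and a weak convergence criterion.

We replace the first two stages by the single inequality (2.1). It has no error term and needs no prior bound on the iterates, and the limits that follow come from monotone sequences. Adding the tail of the error series to a distance is familiar, for example from the proof of [2, Theorem 2.4]. Our observation is that the decrease of the *squared* distance survives this addition. We have not found this in the treatments cited. The other ingredients are classical and are proved here. The residual estimate (2.2) is the one in [5], and the closing argument is Opial's [11], phrased with Edelstein's asymptotic centre [7].

An operator $N:\mathcal H\to\mathcal H$ is *nonexpansive* (*ne*) if $\|Nx-Ny\|\le\|x-y\|$ for all $x,y$. It is *firmly nonexpansive* (*fne*) if $\|Nx-Ny\|^2\le\langle Nx-Ny,x-y\rangle$ for all $x,y$. Its set of fixed points is $\operatorname{Fix}N$. For the main result we use only that bounded sequences have weakly convergent subsequences, the identity

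$$\|(1-\alpha)a+\alpha b\|^2=(1-\alpha)\|a\|^2+\alpha\|b\|^2-\alpha(1-\alpha)\|a-b\|^2, \tag{1.4}$$

and the following standard reduction of the *fne* case.

**Lemma 1.1** *If $N$ is fne, then $N'=2N-I$ is ne, $\operatorname{Fix}N'=\operatorname{Fix}N$, and $(1-\alpha)I+\alpha N=(1-\frac\alpha2)I+\frac\alpha2N'$.*

**Proof.** With $a=Nx-Ny$ and $b=x-y$ we have $\|2a-b\|^2=\|b\|^2-4(\langle a,b\rangle-\|a\|^2)\le\|b\|^2$. The other assertions are immediate. □

Section 2 proves the inexact and perturbed theorems, and then corrects the variable one. Section 3 gives two applications, and Section 4 some closing comments.

## 2 Generalized KM theorems

Throughout, $\beta_k=\alpha_k(1-\alpha_k)$, and "decreasing" means nonincreasing.

**Theorem 2.1** *Let $N$ be ne with $\operatorname{Fix}N\ne\emptyset$, and let $\alpha_k\in[0,1]$ satisfy $\sum\beta_k=+\infty$. For a sequence $\{x^k\}$ in $\mathcal H$, put*

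$$u^k=(1-\alpha_k)x^k+\alpha_kNx^k,\qquad e_k=\|x^{k+1}-u^k\|.$$

*If $\sum e_k<+\infty$, then $\{x^k\}$ converges weakly to a fixed point of $N$. For fne $N$, the conditions on $\alpha_k$ may be replaced by $\alpha_k\in[0,2]$ and $\sum\alpha_k(2-\alpha_k)=+\infty$.*

**Proof.** By Lemma 1.1 it suffices to treat the *ne* case. Let $z\in\operatorname{Fix}N$ and set

$$r_k=\|x^k-Nx^k\|,\qquad \delta_k=\sum_{j\ge k}e_j,\qquad d_k=\|x^k-z\|+\delta_k.$$

From (1.4) and $\|Nx^k-z\|\le\|x^k-z\|$ we get $\beta_kr_k^2\le\|x^k-z\|^2-\|u^k-z\|^2$. This nonnegative difference of squares can only grow when $\delta_k$ is added to both norms. Since $d_{k+1}\le\|u^k-z\|+\delta_k$, it follows that

$$\beta_kr_k^2\le d_k^2-d_{k+1}^2. \tag{2.1}$$

Thus $d_k$ decreases, $\|x^k-z\|$ converges, and $\sum\beta_kr_k^2\le d_0^2$. Also

$$r_{k+1}\le\|x^{k+1}-Nx^k\|+\|x^k-x^{k+1}\|\le\big((1-\alpha_k)r_k+e_k\big)+(\alpha_kr_k+e_k)=r_k+2e_k. \tag{2.2}$$

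So $r_k+2\delta_k$ decreases and $r_k$ has a limit. The limit is $0$, because $\sum\beta_k=+\infty$.

Now let a subsequence $\{x^{k_j}\}$ converge weakly to $w$, and put $\varphi(y)=\limsup_j\|x^{k_j}-y\|^2$. Expanding the square about $w$ gives

$$\varphi(y)=\varphi(w)+\|y-w\|^2\qquad(y\in\mathcal H). \tag{2.3}$$

As $\|x^k-Nw\|\le r_k+\|x^k-w\|$, we have $\varphi(Nw)\le\varphi(w)$, and so $Nw=w$. By (2.3), $w$ is then the unique minimizer of $\varphi$ on $\operatorname{Fix}N$. But on that set $\varphi(z)=\lim_k\|x^k-z\|^2$ does not depend on the subsequence. Hence all weakly convergent subsequences of the bounded sequence $\{x^k\}$ have the same limit $w$, and $\{x^k\}$ converges weakly to $w$. □

**Remark.** For (1.2) we have $e_k\le\alpha_k\varepsilon_k$, so Theorem 2.1 contains both parts of [15, Theorem 2.2]. The case $e_k=0$ is the KM theorem, which was not assumed.

The perturbed theorem is stated in terms of $D_\rho(N_k,N)=\sup_{\|x\|\le\rho}\|N_kx-Nx\|$.

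**Theorem 2.2** *Let $N$ and all $N_k$ be ne with $\operatorname{Fix}N\neq\emptyset$, and let $\alpha_k\in[0,1]$ satisfy $\sum\beta_k=+\infty$. If $\sum\alpha_kD_\rho(N_k,N)<+\infty$ for every $\rho>0$, then every sequence generated by (1.3) converges weakly to a fixed point of $N$.*

**Proof.** Take $z\in\operatorname{Fix}N$ and $\sigma>\|z\|$. Since $\|N_kx^k-z\|\le\|x^k-z\|+\|N_kz-Nz\|$,

$$\|x^{k+1}-z\|\le\|x^k-z\|+\alpha_kD_\sigma(N_k,N).$$

So $\|x^k\|\le\rho$ for some $\rho>0$ and all $k$. Then $e_k=\alpha_k\|N_kx^k-Nx^k\|\le\alpha_kD_\rho(N_k,N)$ is summable, and Theorem 2.1 applies. □

**Remark.** This is [15, Theorem 2.3], without its additional hypothesis $N_k\to N$.

We turn to the variable theorem. By a *cluster operator* of $\{N_k\}$ we mean the pointwise limit, in norm, of a subsequence. The statement in [15] has neither of the restrictions (a) and (b) below, and Example 2.1 will show that it is false in that generality.

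**Theorem 2.3** *Let the $N_k$ be ne, and suppose that they and all their cluster operators have the same nonempty fixed point set $S$. Let $\alpha_k\in[0,1]$ satisfy $\sum\beta_k=+\infty$. Assume that either*

*(a) $\mathcal H$ is finite dimensional, or*

*(b) $\sup\alpha_k<1$, and every subsequence of $\{N_k\}$ has a pointwise convergent subsequence.*

*Then every sequence generated by (1.3) converges weakly to a point of $S$. For fne $N_k$ one may instead take $\alpha_k\in[0,2]$ with $\sum\alpha_k(2-\alpha_k)=+\infty$, and $\sup\alpha_k<2$ in (b).*

**Proof.** Lemma 1.1 again reduces us to the *ne* case. The derivation of (2.1) applies with $N_k$ in place of $N$, with $\delta_k=0$, $z\in S$ and $r_k=\|x^k-N_kx^k\|$. Hence $\|x^k-z\|$ converges for every $z\in S$, and $\sum\beta_kr_k^2<+\infty$. In particular $\liminf r_k=0$.

Suppose that $x^{k_j}$ converges weakly to $w$ and that $r_{k_j}\to0$. We claim that $w\in S$. Pass to a further subsequence on which $N_{k_j}\to\bar N$ pointwise. In case (a) this is possible by the Arzelà-Ascoli theorem, since the $N_k$ are *ne* with a common fixed point. The inequality

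$$\|x^k-\bar Nw\|\le r_k+\|x^k-w\|+\|N_kw-\bar Nw\|$$

and (2.3) give $\bar Nw=w$, which proves the claim.

In case (a) such a subsequence exists and converges in norm. The convergent sequence $\|x^k-w\|$ therefore tends to $0$.

In case (b) we move each iterate to a nearby one with small residual, in the spirit of Bruck [3]. Here $\sum\alpha_kr_k^2<+\infty$, so $t_n=(2^{-n}+\sum_{k\ge n}\alpha_kr_k^2)^{1/2}$ tends to $0$. Let $m(n)$ be the first index $m\ge n$ with $r_m\le t_n$. Then

$$\|x^{m(n)}-x^n\|\le\sum_{n\le k<m(n)}\alpha_kr_k\le\frac1{t_n}\sum_{k\ge n}\alpha_kr_k^2\le t_n.$$

So every weak subsequential limit of $\{x^k\}$ is also the weak limit of a subsequence on which $r_k\to0$, and lies in $S$ by the claim. By (2.3) it is the unique minimizer of $\lim_k\|x^k-z\|^2$ over $z\in S$. Weak convergence follows. □

**Example 2.1** *On $\ell^2$ there are linear ne operators $N$ and $N_k$, each with fixed point set $\{0\}$, and numbers $\alpha_k\in(0,1)$, such that $\|N_k-N\|\to0$ and $\sum\beta_k=+\infty$, but a sequence generated by (1.3) does not converge weakly.*

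**Proof.** Let $v_0,v_1,\dots$ be an orthonormal basis. For $j\ge1$ put

$$\eta_j=10^{-j-1},\qquad p_j=\cos\tfrac{\pi}{4j}\,v_0+\sin\tfrac{\pi}{4j}\,v_j.$$

Define the diagonal operator $A$ by $Av_0=v_0$ and $Av_j=(1-\eta_j)v_j$. For a unit vector $p$, let $R_px=x-2\langle x,p\rangle p$. The operator $AR_p$ is *ne*.

If $\langle p,v_0\rangle\neq0$, its only fixed point is $0$. Indeed, $AR_px=x$ gives $\|AR_px\|=\|R_px\|$, which forces $R_px$ to be a multiple of $v_0$. Then $x=R_px$ is a multiple of $v_0$ orthogonal to $p$, so $x=0$.

Set $N=AR_{v_0}$, and arrange the steps in consecutive blocks $j=1,2,\dots$. Block $j$ has $4j+1$ steps:

- $j$ pairs of steps, each pair using $N$ and then $AR_{p_j}$, with $\alpha_k=1-\eta_j$;
- one middle step using $N$, with $\alpha_k=\frac12$;
- $j$ more pairs as before.

The middle steps give $\sum\beta_k=+\infty$. In block $j$ we have $\|N_k-N\|\le4\|p_j-v_0\|\le\pi/j$.

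Start from $x^0=\xi^0=v_0$, and define a comparison sequence by $\xi^{k+1}=R_p\xi^k$ when $N_k=AR_p$. On the plane spanned by $v_0$ and $v_j$, the product $R_{p_j}R_{v_0}$ is the rotation through $\pi/(2j)$ from $v_0$ towards $v_j$. The three parts of block $j$ therefore carry $\pm v_0$ to $\pm v_j$, leave it there, and carry it to $\mp v_0$.

For the *ne* operator $T_k=(1-\alpha_k)I+\alpha_kN_k$ we have

$$T_k\xi^k-\xi^{k+1}=(1-\alpha_k)(\xi^k-\xi^{k+1})+\alpha_k(A-I)\xi^{k+1}.$$

In block $j$ the first term has norm at most $2\eta_j$ (it vanishes at the middle step), and the second has norm at most $\eta_j$. Since $x^{k+1}=T_kx^k$, induction gives

$$\|x^k-\xi^k\|\le\sum_{j\ge1}3(4j+1)\eta_j=\frac{49}{270}<\frac15.$$

At the end of block $j$, the number $\langle x^k,v_0\rangle$ is thus within $\frac15$ of $(-1)^j$. So $\{x^k\}$ has no weak limit. □

**Remark.** Here $N$ is the only cluster operator, whether the term refers to weak pointwise, strong pointwise or operator norm convergence. The operators $\frac12(I+N_k)$ with factors $2\alpha_k$ generate the same sequence, so the *fne* part of [15, Theorem 2.1] fails too.

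## 3 Applications

### 3.1 A bound on the residual

Consider the *ne* case of Theorem 2.1, and suppose $\tau_n=\sum_{k\le n}\beta_k>0$. By (2.2), $r_n\le r_k+2\sum_{k\le j<n}e_j$ for $k\le n$. Multiply by $\beta_k$ and sum over $k\le n$. The Cauchy-Schwarz inequality and (2.1) give $\sum_{k\le n}\beta_kr_k\le d_0\sqrt{\tau_n}$. Hence, for every $z\in\operatorname{Fix}N$,

$$\|x^n-Nx^n\|\le\frac{\|x^0-z\|+\sum_je_j}{\sqrt{\tau_n}}+\frac2{\tau_n}\sum_{j<n}\tau_je_j. \tag{3.1}$$

The residual is therefore $O(\tau_n^{-1/2})$ whenever $\sum\sqrt{\tau_j}\,e_j<+\infty$. For $\alpha_k$ bounded away from $0$ and $1$, this is the Hilbert space case of a rate in [2, Theorem 3.1], which is proved there in normed spaces by a probabilistic argument.

### 3.2 Variational inequalities with perturbed sets

Let $C$ and $C_k$ be nonempty closed convex sets, with projections $P_C$ and $P_{C_k}$. Let $f:\mathcal H\to\mathcal H$ satisfy $\langle f(x)-f(y),x-y\rangle\ge\nu\|f(x)-f(y)\|^2$ for some $\nu>0$, and fix $\gamma\in(0,2\nu]$. Expanding the square shows that $I-\gamma f$ is *ne*. So are $N=P_C(I-\gamma f)$ and $N_k=P_{C_k}(I-\gamma f)$. The fixed points of $N$ are the solutions of

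$$x\in C,\qquad\langle f(x),y-x\rangle\ge0\quad\text{for all }y\in C,$$

and

$$D_\rho(N_k,N)\le D_{\rho+\gamma\|f(0)\|}(P_{C_k},P_C).$$

Assume that a solution exists, that $\alpha_k\in[0,1]$ with $\sum\beta_k=+\infty$, and that $\sum\alpha_kD_\rho(P_{C_k},P_C)<+\infty$ for every $\rho>0$. By Theorem 2.2, the iteration

$$x^{k+1}=(1-\alpha_k)x^k+\alpha_kP_{C_k}\big(x^k-\gamma f(x^k)\big)$$

converges weakly to a solution. This is the perturbed method of [15, Section 3.2] with a fixed step, in an arbitrary real Hilbert space.

## 4 Further discussions

Inequalities (2.1) and (2.2) are the usual estimates for the exact iteration (1.1), with the remaining error added to the quantities that decrease. The simplification lies there: summable errors no longer require a stage of their own. We do not claim a new method for the exact KM theorem.

Example 2.1 shows why the residual estimate (2.2) matters. In the example (2.1) holds with $N_k$ in place of $N$, and yet weak convergence fails. It also shows that the summability in Theorem 2.2 cannot be replaced by $D_\rho(N_k,N)\to0$, even when all fixed point sets agree, and that $\sup\alpha_k<1$ cannot be dropped from Theorem 2.3(b). The assertion in [15, Section 3.1] on the relaxed proximal point algorithm with variable parameters was deduced from the unrestricted variable theorem. We do not settle it in infinite dimension.

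## References

[1] Bauschke H H and Combettes P L 2017 *Convex Analysis and Monotone Operator Theory in Hilbert Spaces* 2nd edn (Cham: Springer)

[2] Bravo M, Cominetti R and Pavez-Signé M 2019 Rates of convergence for inexact Krasnosel'skii-Mann iterations in Banach spaces *Math. Program.* **175** 241-62 (numbering as in arXiv:1705.09340)

[3] Bruck R E 1975 Asymptotic convergence of nonlinear contraction semigroups in Hilbert space *J. Funct. Anal.* **18** 15-26

[4] Combettes P L 2001 Quasi-Fejérian analysis of some optimization algorithms *Inherently Parallel Algorithms in Feasibility and Optimization and Their Applications* ed D Butnariu, Y Censor and S Reich (Amsterdam: Elsevier) 115-52

[5] Combettes P L 2004 Solving monotone inclusions via compositions of nonexpansive averaged operators *Optimization* **53** 475-504

[6] Combettes P L and Yamada I 2015 Compositions and convex combinations of averaged nonexpansive operators *J. Math. Anal. Appl.* **425** 55-70 (numbering as in arXiv:1407.5100)

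[7] Edelstein M 1972 The construction of an asymptotic center with a fixed-point property *Bull. Amer. Math. Soc.* **78** 206-8

[8] Groetsch C W 1972 A note on segmenting Mann iterates *J. Math. Anal. Appl.* **40** 369-72

[9] Lemaire B 1996 Stability of the iteration method for non expansive mappings *Serdica Math. J.* **22** 331-40

[10] Liang J, Fadili J and Peyré G 2016 Convergence rates with inexact non-expansive operators *Math. Program.* **159** 403-34 (numbering as in arXiv:1404.4837)

[11] Opial Z 1967 Weak convergence of the sequence of successive approximations for nonexpansive mappings *Bull. Amer. Math. Soc.* **73** 591-7

[12] Ouyang H 2022 On the stability of Krasnosel'skiĭ-Mann iterations, arXiv:2203.04527

[13] Reich S 1979 Weak convergence theorems for nonexpansive mappings in Banach spaces *J. Math. Anal. Appl.* **67** 274-6

[14] Xu H K 2006 A variable Krasnosel'skii-Mann algorithm and the multiple-set split feasibility problem *Inverse Problems* **22** 2021-34

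[15] Yang Q and Zhao J 2006 Generalized KM theorems and their applications *Inverse Problems* **22** 833-44

[16] Zhao J and Yang Q 2005 Several solution methods for the split feasibility problem *Inverse Problems* **21** 1791-9

[17] Zhao J and Yang Q 2007 A note on the Krasnoselski-Mann theorem and its generalizations *Inverse Problems* **23** 1011-6
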